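# An Exact Law for Shortcut Bias in Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermann et al. (2024) observed that, under square loss, linear networks weigh features by how well they predict the label, while nonlinear networks favor features that are amplified in the input. We prove this contrast in the small-noise limit of their generative model and determine its size. For ReLU networks of any fixed depth and any width of at least two, every minimizer of the weight-decayed loss has the same limiting decision rule. It is a shrunken linear discriminant, and the shrinkage is an explicit function of the logarithm of the sample size or the inverse weight decay, whichever is smaller. A linear network recovers the Bayes rule once samples greatly outnumber dimensions. A ReLU network stays biased until the sample size reaches roughly the reciprocal of the Bayes error, and margin-controlling losses do not change this. Among smooth activations, wide networks are biased at arbitrarily high polynomial orders of the weight decay exactly when the activation is not a polynomial. For polynomial activations, one extra layer can turn a Bayes-optimal network into a shortcut learner. We also prove the contrast for gradient flow with the exact ReLU tangent kernel.

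## 1 Introduction

A classifier that can solve its task through several features need not choose the most reliable one (Geirhos et al., 2020). Hermann et al. (2024) separated two influences on the choice. *Predictivity* measures how well a feature indicates the label, and *availability* measures how prominent the feature is in the input. In their experiments, linear networks stayed close to the Bayes classifier, while ReLU and tanh networks leaned on the more available feature. They proposed that nonlinearity makes this bias unavoidable.

Their theory supports the proposal indirectly. It collapses each class to a point, replaces the ReLU kernel by a quadratic, and finds an asymmetry between the features in the ninth derivative of an alignment score. It does not show that the two architectures classify differently. With labels $\pm1$, the linear and ReLU predictors in that calculation are the same function. An explanation of the contrast has to retain the variation within each class.

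We retain it and compute the classifiers themselves. Our contributions are:

- We find the limiting decision rule of finite ReLU networks with all layers optimized (Theorem 2). The result covers every fixed depth, arbitrary width, growing dimension, finite samples, minimum-norm interpolation and a broad class of losses.
- We derive the exact trade-off between predictivity and availability (Corollary 1). It gives an exponential gap between the sample sizes at which linear and ReLU networks lose their bias.
- We characterize the smooth activations for which the bias persists, and we prove that depth can create it (Theorem 3).
- We obtain the same contrast for gradient flow in the kernel regime, without approximating the kernel (Theorem 4).

## 2 Related work

Much of the theory of shortcuts concerns linear max-margin classifiers, which are sensitive to feature scale (Sagawa et al., 2020; Nagarajan et al., 2021; Holstege et al., 2026). This motivates losses with a finite optimal margin. Pezeshki et al. (2021) proposed one such loss, and Puli et al. (2023) proved that uniform margins remove the shortcut in a linear task. Lim et al. (2026) showed that linear networks can retain a shortcut under margin control when clusters have unequal weights, and treated ReLU networks experimentally. In our setting linear least squares is Bayes optimal, so the bias is due to the nonlinearity.

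For two-layer networks with classification losses, Lyu et al. (2021) and Morwani et al. (2023) give conditions under which the learned boundary is linear. LaBonte and Muthukumar (2026) analyze a linear shortcut competing with an XOR signal. Here both features are linear, and we compare architectures under one loss. Least squares is known to coincide with margin maximization for linear models in very high dimension (Hsu et al., 2021). We work in the opposite regime, where the two differ.

Several of our tools are known. Separating two covariance ellipsoids underlies the classifiers of Lanckriet et al. (2002) and Nath and Bhattacharyya (2007). Savarese et al. (2019) related two-layer weight norms to the variation of the derivative. Product and path norm bounds appear in Neyshabur et al. (2015), and Timor et al. (2023) used norm comparisons to obtain low-rank layers. To our knowledge, the law below and the resulting separation between architectures are new.

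## 3 Generative model and training procedure

**Data.** The label $y$ is uniform on $\{\pm1\}$. The latent vector and the input are
$$z\mid y\sim\mathcal N(y\mu,\sigma^2\Sigma),\qquad x=Az\in\mathbb R^d,$$
where $A=\operatorname{diag}(a_i)$ holds the availabilities $a_i>0$. Hermann et al. take $d=2$. The further isometric embedding in their theory has no effect on our results. Write
$$m=A\mu,\qquad C=A\Sigma A,\qquad r_*^2=\mu^\top\Sigma^{-1}\mu,\qquad w_*=C^{-1}m/r_*^2 .$$
The Bayes rule is $\operatorname{sign}\langle w_*,x\rangle=\operatorname{sign}\langle\Sigma^{-1}\mu,z\rangle$, which does not depend on $A$. Its error is $Q(r_*/\sigma)$, where $Q$ is the standard Gaussian tail function.

**The limit.** We let $\sigma\to0$. The quantities $d,m,C$ may vary with $\sigma$, provided that $\sigma^2\log d\to0$ and that $\|m\|$ and the eigenvalues of $C$ stay in a fixed compact subset of $(0,\infty)$. This includes data with many features of constant predictivity (Section 4.1).

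**Networks.** A network of fixed depth $L\ge2$ with activation $\varphi$ computes
$$f(x)=W_L\,\varphi(\cdots\varphi(W_1x+b_1)\cdots)+b_L .$$
Hidden widths are at least two and may grow arbitrarily fast. Given $n$ independent samples, put
$$\mathcal L=\frac1n\sum_{i=1}^n\ell\big(y_if(x_i)\big),\qquad R=\sum_{l=1}^L\|W_l\|_F^2 .$$
A *trained network* is one for which $\mathcal L+\lambda R$ is within $o(\lambda)$ of its infimum. When $\lambda>0$ we allow $n=\infty$, meaning the population loss. When $\lambda=0$, a trained network minimizes $\mathcal L$ and has $R$ within $o(1)$ of the infimum over minimizers.

**Losses.** A loss $\ell$ is *admissible* if it is continuous, $\ell(1)=0$, and $\ell(t)\ge c\min\{(t-1)^2,1\}$ for some $c>0$. The square loss is admissible. So are label-smoothed cross-entropy and the spectral decoupling loss of Pezeshki et al., after subtracting the minimum and rescaling the output. For ReLU networks that rescaling only multiplies $\lambda$ by a constant.

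**Assessing shortcut bias.** For a shortcut feature $s$ and a core feature $c$, we use the continuum version of the score of Hermann et al. With $z$ uniform on $[-3\mu_s,3\mu_s]\times[-3\mu_c,3\mu_c]$ and $\hat y=\operatorname{sign}f(Az)$, set
$$\operatorname{Rel}(f)=|\mathbb E\,\hat y\operatorname{sign}z_s|-|\mathbb E\,\hat y\operatorname{sign}z_c|\in[-1,1].$$
The shortcut bias is this reliance minus the reliance of the Bayes rule.

## 4 Theoretical account for ReLU networks

All proofs are in the Supplementary Material. Throughout this section,
$$n/d\to\infty,\qquad \lambda/\sigma^2\to0. \tag{1}$$

**Linear networks are unbiased.** The baseline is a form of the classical equivalence between least squares and Fisher's discriminant.

**Theorem 1.** *Assume (1), with the identity activation and the square loss. Trained networks $f(x)=\langle w,x\rangle+b$ satisfy $\|w-w_*\|+|b|\to0$ in probability.*

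**ReLU networks compute a shrunken discriminant.** For $\kappa\ge0$ define
$$v_\kappa=(\Sigma+\kappa A^{-2})^{-1}\mu .$$
At $\kappa=0$ this is the Bayes direction. As $\kappa\to\infty$ it turns toward $A^2\mu$, which ignores the covariance and weighs each feature by its squared availability. The quantity $v_\kappa^\top\Sigma v_\kappa=\|C^{1/2}(C+\kappa I)^{-1}m\|^2$ decreases strictly from $r_*^2$ to $0$. Put
$$N=\min\{n,1/\lambda\},\qquad r=\sigma\sqrt{2\log N},\qquad \operatorname{clip}(t)=\max\{-1,\min\{t,1\}\}.$$

**Theorem 2.** *Assume (1) and $\limsup r/r_*<1$, with the ReLU activation and any fixed admissible loss. Let $\kappa>0$ be the solution of*
$$v_\kappa^\top\Sigma\,v_\kappa=2\sigma^2\log N. \tag{2}$$
*Then, in probability and uniformly over trained networks,*
$$\sup_{z\in\mathbb R^d}\ \frac1{1+\|Az\|}\left|\operatorname{clip}f(Az)-\operatorname{clip}\!\left(\frac{\langle v_\kappa,z\rangle}{\kappa\|A^{-1}v_\kappa\|^2}\right)\right|\longrightarrow0 .$$

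The decision rule is therefore asymptotically $\operatorname{sign}\langle v_\kappa,z\rangle$, whatever the depth, the width and the loss. The condition on $r$ says that $N\le(\text{Bayes error})^{-(1-\epsilon)}$ for some $\epsilon>0$. The theorem thus describes the entire passage from $A^2\mu$, when $\log N=o(\sigma^{-2})$, to the Bayes direction, which is approached as $r\uparrow r_*$.

**Why the architectures differ.** A nonconstant linear function cannot be constant on a class. Its square loss contains the variance $\sigma^2w^\top Cw$, and minimizing this term gives the Bayes direction. A ReLU network removes the term by clipping its output at $\pm1$. Only points inside the resulting ramp incur loss, and points farther than Mahalanobis distance $r$ along its normal are too rare to matter. Weight decay then selects the widest ramp between two ellipsoids of radius $r$. Width is measured in input space, so it depends on availability. The proof shows that every near-optimal network must behave this way.

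### 4.1 The trade-off between predictivity and availability

Fix two features with $\mu_s,\mu_c>0$, and let $\Sigma$ have unit diagonal and correlation $\tau$. Feature $i$ has predictivity $1-Q(\mu_i/\sigma)$. Define
$$\omega_i=\frac{a_i^2}{a_i^2+\kappa},\qquad \beta_i=\omega_i\mu_i^2-\tau\omega_s\omega_c\mu_s\mu_c,\qquad \operatorname{Rel}_\kappa=\frac{|\beta_s|-|\beta_c|}{\max\{|\beta_s|,|\beta_c|\}} .$$

**Corollary 1.** *Under the assumptions of Theorem 2, $\operatorname{Rel}(f)-\operatorname{Rel}_\kappa\to0$ in probability, with $\kappa$ given by (2). The Bayes reliance is $\operatorname{Rel}_0$. Moreover:*

*(a) $\operatorname{Rel}_\kappa>0$ if and only if*
$$\mu_s^2\,\frac{a_s^2}{a_s^2+\kappa}>\mu_c^2\,\frac{a_c^2}{a_c^2+\kappa}. \tag{3}$$

*(b) If $a_s>a_c$ and $0\le\tau\mu_c<\mu_s\le\mu_c$, the bias $\operatorname{Rel}_\kappa-\operatorname{Rel}_0$ is positive and strictly decreasing in $r$ on $(0,r_*)$.*

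*(c) If $r<\mu_s$, then*
$$\operatorname{Rel}_\kappa\ge1-\Big(\frac{a_c}{a_s}\Big)^2\frac{\mu_c(\mu_c+r)}{\mu_s(\mu_s-r)} .$$

As $\kappa\to\infty$, condition (3) becomes $a_s^2\mu_s^2>a_c^2\mu_c^2$. The same comparison determines the sign in Theorem 4 of Hermann et al. Their criterion is one endpoint of (3), and ranking features by predictivity alone is the other.

**An exponential gap at constant predictivity.** Consider a parameter setting from their experiments: predictivities $0.85$ and $0.9$, correlation $0.6$, and $a_s/a_c=64$. At unit noise this means $\mu_s\approx1.0364$ and $\mu_c\approx1.2816$. Let each input contain $k$ conditionally independent copies of this pair, scaled by $k^{-1/2}$, and probe with all copies equal. This is our model with $d=2k$ and $\sigma^2=1/k$. By symmetry, (2) and the decision rule reduce to those of a single pair.

Take $\lambda=0$ and let $k\to\infty$ with $n/k\to\infty$. Linear networks attain the Bayes reliance, about $-0.67$. By part (c), ReLU networks have reliance above $0.98$ with probability tending to one whenever $n\le e^{k/2}$. By part (b), their bias cannot vanish before $n=e^{(r_*^2/2-o(1))k}$, where $r_*^2/2\approx0.877$.

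## 5 Activation functions and depth

We next consider smooth activations $\varphi$ such that $\varphi$ and each of its derivatives grow at most polynomially. Examples are tanh, softplus, GELU and polynomials. Fix $d,m,C$, the depth $L$ and a common hidden width $M\ge2$. We take global minimizers of the population square loss plus $\lambda\|\theta\|^2$, where $\lambda=\sigma^\nu$ and $\nu>0$. Here $\theta$ includes the biases, which ensures that minimizers exist.

We say that the minimizers *follow* a vector $w$ if $f(\pm m)\to\pm1$ and $f(x)-f(x')\to0$ uniformly over bounded pairs with $\langle w,x\rangle=\langle w,x'\rangle$. Following $w_*$ means using only the Bayes statistic. Following $m$ means using only the availability-weighted score $\sum_ia_i^2\mu_iz_i$. These are incompatible unless $m$ is an eigenvector of $C$.

**Theorem 3.** *Suppose $\nu$ is not an even integer.*

*(a) If $\varphi$ is not a polynomial and $\nu<2\lfloor M/2\rfloor^{L-1}$, the minimizers follow $m$.*

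*(b) Let $\varphi$ be a polynomial of degree $q\ge1$. Put $D=q^{L-1}$ and suppose $M\ge(q+1)\binom{D+d}{d}$. The minimizers follow $m$ if $\nu<2\lceil D/2\rceil$, and they follow $w_*$ if $\nu>2D$.*

**Universal activations are biased.** At a given depth, there is an exponent beyond which all sufficiently wide networks follow the Bayes direction if $\varphi$ is a polynomial. If $\varphi$ is not a polynomial, wide networks follow $m$ at arbitrarily large exponents. The same condition characterizes universal approximation (Leshno et al., 1993). Linear networks are the case $D=1$, with threshold $\nu=2$ at every depth.

**Depth can create the bias.** For $q\ge2$, the range of biased exponents grows exponentially with depth. With a cubic activation and $\lambda=\sigma^7$, a wide network with one hidden layer follows the Bayes direction. With two hidden layers it follows $m$.

## 6 Gradient flow in the kernel regime

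The last result concerns training dynamics. Fix $d,m,C$ and put $\tilde x=(x,1)$. The neural tangent kernel (Jacot et al., 2018) of a depth-$L$ ReLU network on the input $\tilde x$, with no further biases, has the form
$$k(x,x')=\|\tilde x\|\|\tilde x'\|\;k_L\!\left(\frac{\langle\tilde x,\tilde x'\rangle}{\|\tilde x\|\|\tilde x'\|}\right).$$
Let $f_t$ be kernel gradient flow on half the mean squared error, started from zero. Either $n$ or $t$ may be infinite.

**Theorem 4.** *If $n,t\to\infty$ and $\sigma^2\log\min\{n,t\}\to0$, then $f_t$ converges in probability, in the kernel norm, to*
$$f^\circ(x)=\frac{k(x,m)-k(x,-m)}{k(m,m)-k(m,-m)},\qquad\text{and}\qquad\operatorname{sign}f^\circ(Az)=\operatorname{sign}\sum_ia_i^2\mu_iz_i .$$
*With the linear kernel $\langle\tilde x,\tilde x'\rangle$, the flow converges to $\langle w_*,x\rangle$ whenever $n\to\infty$ and $\sigma^2t\to\infty$.*

So when $\log N=o(\sigma^{-2})$, kernel training and full optimization of all layers give the same boundary.

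## 7 Conclusion

Under square loss, variation within a class pushes a linear network toward the Bayes rule. A nonlinear network can suppress that variation by saturating, and its preference for small weights then favors amplified features. For ReLU networks, equations (2) and (3) give the outcome exactly.

Our results concern well-separated classes and availability by amplification. They do not cover nested features, or the heavily overlapping two-feature samples in the experiments of Hermann et al. Theorems 2 and 3 describe minimizers and do not assert that gradient descent finds them. The ReLU limit does not depend on depth, so the depth trend observed for ReLU networks after finite training remains open.

# Supplementary Material

"With high probability" means with probability tending to one. On such events, all $O(\cdot)$ and $o(\cdot)$ bounds are uniform over trained networks. We use the following standard fact (Vershynin, 2012, Theorem 5.39).

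**(SG)** Let $\xi_1,\dots,\xi_n\in\mathbb R^d$ be independent, with $\mathbb E\xi_i\xi_i^\top=I$ and bounded sub-Gaussian norms. If $n/d\to\infty$, then $\|n^{-1}\sum_i\xi_i\xi_i^\top-I\|\to0$ in probability.

## A Proof of the ReLU theorem

We bound the optimal cost by that of a ramp, show that a trained network saturates at four collinear points, and deduce that it is a ramp.

### A.1 Ellipsoids

For $0<s<r_*$ let $E_s=\{x:\|C^{-1/2}(x-m)\|\le s\}$. This set does not contain the origin. Let $p_s$ be its point of least norm, and put $\gamma_s=\|p_s\|$ and $u_s=p_s/\gamma_s$.

**Lemma 1.** *There is a constant $c_0>0$, independent of $\sigma$, such that:*

1. *$p_s=\kappa A^{-1}v_\kappa$, where $v_\kappa^\top\Sigma v_\kappa=s^2$.*
2. *$\gamma_s=\langle u_s,m\rangle-s\|C^{1/2}u_s\|$, and $c_0(r_*-s)\le\gamma_s\le\|m\|$.*
3. *$\|p_s-p_{s'}\|^2=O(|s-s'|)$.*
4. *$p_s+c_0s\,u_s\in E_s$.*

*Proof.* The Lagrange condition is $C^{-1}(m-p_s)=p_s/\kappa$ for some $\kappa>0$. Hence $p_s=\kappa(C+\kappa I)^{-1}m=\kappa A^{-1}v_\kappa$. The constraint is active, so $s=\|C^{1/2}p_s\|/\kappa=(v_\kappa^\top\Sigma v_\kappa)^{1/2}$. This proves 1.

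By convexity, $\gamma_s=\min_{x\in E_s}\langle u_s,x\rangle$, which is the formula in 2. The bounds follow from $m\in E_s$ and $r_*\le s+\|C^{-1/2}p_s\|$.

Let $s<s'$. Contracting $p_{s'}$ toward $m$ by the factor $s/s'$ gives $\gamma_s\le\gamma_{s'}+\|C\|^{1/2}(s'-s)$. Since $p_s\in E_{s'}$, we have $\langle p_s,p_{s'}\rangle\ge\gamma_{s'}^2$. Thus $\|p_s-p_{s'}\|^2\le\gamma_s^2-\gamma_{s'}^2$, which proves 3.

Finally, $C^{-1}(m-p_s)=s\,u_s/\|C^{1/2}u_s\|$, so
$$\|C^{-1/2}(p_s+tu_s-m)\|^2=s^2-\frac{2ts}{\|C^{1/2}u_s\|}+t^2\|C^{-1/2}u_s\|^2 .$$
For small $c_0$ this is at most $s^2$ at $t=c_0s$. ∎

By part 1, the limit function in Theorem 2 is $h(x)=\operatorname{clip}(\langle u_r,x\rangle/\gamma_r)$. By part 2, $\gamma_r$ is bounded above and away from zero.

### A.2 The cost of a ramp

**Lemma 2.** *Let $R_*=4/\gamma_r$ if $L=2$, and $R_*=L\gamma_r^{-2/L}$ if $L\ge3$. With high probability, every trained network has $R\le R_*+o(1)$ and $\mathcal L=O(\lambda)$.*

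*Proof.* For the ReLU $\varphi$,
$$\operatorname{clip}(t)=\varphi(t+1)-\varphi(t-1)-1=1-\varphi\big(2-\varphi(t+1)\big).$$
For $L=2$, use the first formula and balance the incoming and outgoing weights of each neuron. This represents $h$ at cost $4/\gamma_r$. For $L\ge3$, use the second formula, and pass the nonnegative hidden value through any remaining layers. The weight norms are $1/\gamma_r,1,\dots,1$. By homogeneity we may rescale each to $\gamma_r^{-1/L}$, which gives cost $R_*$.

The loss of $h$ is bounded, and it vanishes unless $\langle u_r,yx\rangle<\gamma_r$. Put $\rho=r/\sigma=\sqrt{2\log N}\to\infty$. By Lemma 1(2), that event has probability
$$Q(\rho)\le e^{-\rho^2/2}/\rho=1/(N\rho).$$
If $N=n$, then with high probability no sample lies in the event. If $N=1/\lambda$, Markov's inequality shows that with high probability the fraction of such samples is at most $\lambda/\sqrt\rho$. So $\mathcal L(h)=o(\lambda)$, and $\mathcal L(h)=0$ when $\lambda=0$. Comparing a trained network with $h$ gives both claims. ∎

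Put $\Pi'=\prod_{l\ge2}\|W_l\|_F$ and $\Pi=\Pi'\|W_1\|_F$. The arithmetic–geometric mean inequality and the Lipschitz property of the ReLU give
$$\Pi\le(R/L)^{L/2}=O(1),\qquad |f(x)-f(x')|\le\Pi'\,\|W_1(x-x')\|. \tag{4}$$

### A.3 Saturation

Let $T=\min\{n/d,\sigma^2/\lambda\}$, which tends to infinity by (1). Define $s$ by
$$Q(s/\sigma)=(\log T)/T .$$
Then $s/\sigma=(1+o(1))\sqrt{2\log T}$. Since $N\sigma^2/d\le T\le N$, we have $\sigma^2\log T=\sigma^2\log N+o(1)$. As $r$ is bounded,
$$s=r+o(1),\qquad s/\sigma\to\infty. \tag{5}$$

**Lemma 3.** *Let $x_0\in E_s$ be deterministic. With high probability, every trained network has $f(x_0)=1+O(\sigma)$ and $f(-x_0)=-1+O(\sigma)$.*

*Proof.* Write $x_0=m+\sigma bC^{1/2}e$ with $\|e\|=1$ and $0\le b\le s/\sigma$. Write $x_i=y_im+\sigma C^{1/2}g_i$ with $g_i$ standard Gaussian, and let
$$I=\{i:y_i=1,\ \langle e,g_i\rangle\ge b\}.$$
Each index lies in $I$ with probability $\pi\ge(\log T)/(2T)$, so $n\pi\ge\frac d2\log T$. With high probability $|I|\ge n\pi/2$, and then $|I|/d\to\infty$. Writing $\operatorname{avg}$ for the average over $I$, Lemma 2 gives
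$$\operatorname{avg}\ell(f(x_i))\le2\mathcal L/\pi=O(\lambda T/\log T)=o(\sigma^2). \tag{6}$$

Conditionally on $I$, the vectors $\zeta_i=g_i-be$ for $i\in I$ are independent. Their components orthogonal to $e$ are standard Gaussian. Their components along $e$ are nonnegative, with tail $Q(b+t)/Q(b)\le e^{-t^2/2}$. Apply (SG) to the former and Chebyshev's inequality to the squares of the latter. This shows that $G=\operatorname{avg}\zeta_i\zeta_i^\top$ has operator norm $O(1)$ with high probability. This event does not involve the network.

Since $x_i-x_0=\sigma C^{1/2}\zeta_i$, (4) gives
$$\operatorname{avg}|f(x_i)-f(x_0)|^2\le\sigma^2\Pi'^2\operatorname{tr}\big(W_1C^{1/2}GC^{1/2}W_1^\top\big)\le\sigma^2\Pi^2\|C\|\|G\|=O(\sigma^2). \tag{7}$$
Adding (6) and (7), some $i\in I$ has $\ell(f(x_i))+|f(x_i)-f(x_0)|^2=O(\sigma^2)$. Admissibility gives $f(x_i)=1+O(\sigma)$, and so $f(x_0)=1+O(\sigma)$.

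The negative class is symmetric. For $n=\infty$, replace averages by conditional expectations. ∎

From now on write $u=u_s$, $\gamma=\gamma_s$, $K=1/\gamma$ and $\delta=c_0s$. By (5) and Lemma 1(3), $u$ and $\gamma$ differ from $u_r$ and $\gamma_r$ by $o(1)$. Let $g(t)=f(tu)$, a piecewise linear function. Lemma 3 at the points $p_s$ and $p_s+\delta u$ gives
$$g(\pm\gamma)=\pm1+O(\sigma),\qquad g(\pm(\gamma+\delta))=\pm1+O(\sigma),\qquad\sigma/\delta\to0. \tag{8}$$

### A.4 Rigidity

**Lemma 4.** *On the events above,*
$$|f(x)-g(\langle u,x\rangle)|\le o(1)\|x\|\quad\text{for all }x,\qquad -o(1)\le g'\le K+o(1)\quad\text{a.e.}$$

*Proof for $L\ge3$.* Lemma 2 and (4) give $\Pi\le K+o(1)$. By (8), the mean of $g'$ on $[-\gamma,\gamma]$ is $K+o(1)$. So (4) gives $\Pi'\|W_1u\|\ge K-o(1)$, and
$$\Pi'^2\|W_1(I-uu^\top)\|_F^2=\Pi^2-\Pi'^2\|W_1u\|^2=o(1).$$
With (4), this proves the first claim.

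For almost every $t$ we have $g'(t)=W_LD_{L-1}W_{L-1}\cdots D_1W_1u$, where the $D_l$ are diagonal with entries in $\{0,1\}$. Give each path through the hidden layers the product of the corresponding entries of $W_1u,W_2,\dots,W_L$. Then $g'(t)$ is the sum of these products over a subset of the paths.

Let $P_+$ be the sum of all positive products, and $-P_-$ the sum of all negative ones. Then $-P_-\le g'\le P_+$. With entrywise absolute values,
$$P_++P_-=|W_L|\cdots|W_2|\,|W_1u|\le\Pi\le K+o(1).$$
The mean of $g'$ on $[-\gamma,\gamma]$ forces $P_+\ge K-o(1)$. Hence $P_-=o(1)$, which proves the second claim.

*Proof for $L=2$.* Write $f(x)=b+\sum_j\alpha_j\varphi(\langle w_j,x\rangle+b_j)$, and let $V$ be the total variation of $g'$ on $\mathbb R$. Then
$$V\le\sum_j|\alpha_j||\langle w_j,u\rangle|\le\sum_j|\alpha_j|\|w_j\|\le R/2\le2K+o(1). \tag{9}$$
By (8), the means of $g'$ on $[-\gamma-\delta,-\gamma]$, $[-\gamma,\gamma]$ and $[\gamma,\gamma+\delta]$ are $o(1)$, $K+o(1)$ and $o(1)$. So the step function $g'$ crosses every level in an interval $(o(1),K-o(1))$ at least twice. Its variation is the integral of its crossing number over all levels, so these levels contribute $2K-o(1)$ to $V$.

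Every other level strictly between $\inf g'$ and $\sup g'$ is crossed at least once. By (9), those levels have total length $o(1)$. This proves the second claim.

All inequalities in (9) are now equalities up to $o(1)$. Let $w_j^\perp$ be the component of $w_j$ orthogonal to $u$. Cauchy–Schwarz gives
$$\Big(\sum_j|\alpha_j|\|w_j^\perp\|\Big)^2\le\sum_j|\alpha_j|\big(\|w_j\|-|\langle w_j,u\rangle|\big)\cdot\sum_j|\alpha_j|\big(\|w_j\|+|\langle w_j,u\rangle|\big)=o(1),$$
which proves the first claim. ∎

**Proof of Theorem 2.** Integrate $g'\le K+o(1)$ from each endpoint of $[-\gamma,\gamma]$ and use (8). This gives $g(t)=Kt+o(1)$ on that interval. Integrating $g'\ge-o(1)$ gives $g(t)\ge1-o(1)(1+|t|)$ for $t\ge\gamma$, and $g(t)\le-1+o(1)(1+|t|)$ for $t\le-\gamma$. Hence
$$|\operatorname{clip}g(t)-\operatorname{clip}(Kt)|\le o(1)(1+|t|)\quad\text{for all }t.$$
Combine this with the first claim of Lemma 4 and with $\|Ku-u_r/\gamma_r\|=o(1)$. We obtain $|\operatorname{clip}f(x)-h(x)|\le o(1)(1+\|x\|)$ for all $x$. ∎

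## B Proof of the linear theorem

The residual on sample $i$ is $y_i(\langle w,m\rangle-1)+b+\sigma\langle C^{1/2}w,g_i\rangle$. Apply (SG) to the vectors $(y_i,1,g_i)$. With high probability, uniformly in $(w,b)$,
$$\mathcal L=(1+o(1))\big[(\langle w,m\rangle-1)^2+b^2+\sigma^2w^\top Cw\big].$$
The function $\langle w_*,x\rangle$ has a representation with $R=O(1)$. It satisfies $\langle w_*,m\rangle=1$ and $w_*^\top Cw_*=r_*^{-2}$. Since $\lambda=o(\sigma^2)$, a trained network has $\mathcal L\le\sigma^2(r_*^{-2}+o(1))$. Thus $b\to0$, $\langle w,m\rangle\to1$ and $w^\top Cw\le r_*^{-2}+o(1)$. Finally,
$$(w-w_*)^\top C(w-w_*)=w^\top Cw-2r_*^{-2}\langle w,m\rangle+r_*^{-2}\le o(1).\qquad∎$$

## C Proof of the trade-off

Consider the rule $\operatorname{sign}\langle v,z\rangle$ and put $t=|\mu_cv_c|/|\mu_sv_s|$. Up to reflections of the coordinates, the rule is $\operatorname{sign}(U+tU')$ with $U,U'$ independent and uniform on $[-1,1]$. For $t\le1$ we have $\Pr(|U|<t|U'|)=t/2$. The correlations of the rule with $\operatorname{sign}U$ and $\operatorname{sign}U'$ are then $1-t/2$ and $t/2$. So the reliance is $1-t$ for $t\le1$, and by symmetry it is $1/t-1$ for $t\ge1$.

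Inverting a $2\times2$ matrix shows that $v_\kappa$ is a positive multiple of
$$\big(\mu_s-\tau\mu_c+\kappa\mu_s/a_c^2,\ \ \mu_c-\tau\mu_s+\kappa\mu_c/a_s^2\big). \tag{10}$$
For $v=v_\kappa$, the pair $(\mu_sv_s,\mu_cv_c)$ is therefore a positive multiple of $(\beta_s,\beta_c)$, and the rule has reliance $\operatorname{Rel}_\kappa$. By Theorem 2 and the bound $\gamma_r\le\|m\|$, a trained network agrees with this rule on the probe box outside a strip of width $o(1)$. This proves the convergence.

(a) The sum $\beta_s+\beta_c$ is a positive multiple of $\mu^\top(\Sigma+\kappa A^{-2})^{-1}\mu>0$. So $|\beta_s|>|\beta_c|$ exactly when $\beta_s>\beta_c$, which is (3).

(b) Both entries of (10) are positive. The ratio of the second to the first is strictly decreasing in $\kappa$ exactly when
$$\frac{a_c^2}{a_s^2}<\frac{\mu_s\mu_c-\tau\mu_s^2}{\mu_s\mu_c-\tau\mu_c^2}.$$
The left side is below one and the right side is at least one. So $\operatorname{Rel}_\kappa$ increases strictly with $\kappa$, and $\kappa$ decreases strictly with $r$.

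(c) Write $p_r=A\xi$. Then $v_\kappa$ is proportional to $A^2\xi$, and $p_r\in E_r$ gives $|\xi_i-\mu_i|\le r$. Hence
$$t\le\frac{a_c^2\mu_c(\mu_c+r)}{a_s^2\mu_s(\mu_s-r)}.$$
The reliance is at least $1-t$ for every $t\ge0$. ∎

## D Proof of the activation theorem

Let $\Theta_j$ be the set of parameters for which $f(\pm m+\xi)=\pm1+O(\|\xi\|^j)$ as $\xi\to0$. It is closed, since it is defined by the derivatives of $f$ of order below $j$ at $\pm m$.

### D.1 Flatness forces the direction $m$

**Lemma 5.** *If $2j-2<\nu<2j$ and $\Theta_j$ is nonempty, the minimizers follow $m$.*

*Proof.* On bounded parameter sets, each derivative of $f$ in $x$ is bounded by a fixed polynomial in $\|x\|$. So Taylor remainders have uniformly bounded Gaussian moments.

Let $\theta^\circ$ have least norm in $\Theta_j$. Then $\mathcal L(\theta^\circ)=O(\sigma^{2j})=o(\lambda)$. Every minimizer therefore satisfies
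$$\|\theta\|^2\le\|\theta^\circ\|^2+o(1),\qquad\mathcal L(\theta)=O(\lambda)=o(\sigma^{2j-2}).$$
Consider the Taylor polynomial of degree $j-1$ of $g\mapsto f(\pm m+\sigma C^{1/2}g)\mp1$. Its Gaussian $L^2$ norm is $o(\sigma^{j-1})+O(\sigma^j)$. Norms on polynomials of fixed degree are equivalent, so each coefficient is $o(\sigma^{j-1})$. Hence all derivatives of $f\mp1$ of order below $j$ tend to zero at $\pm m$.

Every limit point of minimizers is thus an element of $\Theta_j$ of least norm. Let $P$ be the orthogonal projection onto the span of $m$. Replacing $W_1$ by $W_1P$ replaces $f$ by $f\circ P$, so it preserves $\Theta_j$. It strictly lowers the norm unless $W_1=W_1P$. Every limit point therefore satisfies $f=f\circ P$ and $f(\pm m)=\pm1$. The minimizers are bounded, so the lemma follows by compactness. ∎

### D.2 Non-polynomial activations

Put $j=\lfloor M/2\rfloor$. Associate to a smooth function on $\mathbb R$ the $2j$ values of its derivatives of order below $j$ at $\pm1$. We claim that the vectors associated to the neurons $t\mapsto\varphi(at+b)$ span $\mathbb R^{2j}$.

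Otherwise, some nontrivial combination $\Lambda$ of these derivative evaluations annihilates every neuron. As in Leshno et al. (1993), differentiate $i$ times in $a$ at $a=0$. This gives $\varphi^{(i)}(b)\Lambda(t^i)=0$ for all $b$. No derivative of $\varphi$ vanishes identically, so $\Lambda$ annihilates all polynomials. This contradicts Hermite interpolation.

So one layer of $2j$ neurons computes a function $\psi$ with $\psi(\pm1+t)=\pm1+O(|t|^j)$. Compose $L-1$ copies of $\psi$ and apply the result to $\langle m,x\rangle/\|m\|^2$. This gives an element of $\Theta_{j^{L-1}}$. Since $\lceil\nu/2\rceil\le j^{L-1}$, Lemma 5 proves part (a).

### D.3 Polynomial activations

The shifts $\varphi(t),\dots,\varphi(t+q)$ span the polynomials of degree at most $q$, as their finite differences show. So width $q+1$ suffices to compute any $(\langle w,x\rangle+b)^D$. Such powers span the space $\mathcal P_D$ of polynomials of degree at most $D$. Computing a basis of powers in parallel shows that the networks realize exactly $\mathcal P_D$. Bounded subsets of $\mathcal P_D$ are realized with bounded parameters.

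Put $j=\lceil D/2\rceil$ and
$$H(t)=\int_0^t(1-v^2)^{j-1}dv\Big/\int_0^1(1-v^2)^{j-1}dv .$$
This polynomial has degree $2j-1\le D$ and satisfies $H(\pm1+t)=\pm1+O(|t|^j)$. So $\Theta_j$ is nonempty, and Lemma 5 handles $\nu<2j$.

Now let $\nu>2D$ and put $t=\langle w_*,x\rangle$. Given $y$, this is Gaussian with mean $y$ and variance $\sigma^2/r_*^2$. Because $Cw_*=(w_*^\top Cw_*)\,m$, the vector $x-tm$ is independent of $(y,t)$. Averaging a polynomial over $x-tm$ raises neither its degree nor its loss. The unique least-squares element of $\mathcal P_D$ is therefore a polynomial $F_\sigma(t)$. It is odd by symmetry, so its degree is at most $2j-1$.

The loss of $F_\sigma(t)$ is at most that of $H(t)$, which is $O(\sigma^{2j})$. By equivalence of norms, the derivatives of $F_\sigma\mp1$ of order $i<j$ at $\pm1$ are $O(\sigma^{j-i})$. Hermite interpolation gives $F_\sigma\to H$. In particular, $F_\sigma(t)$ is realized with bounded parameters.

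For a minimizer $f$, orthogonality of the least-squares residual now gives
$$\mathbb E\big(f(x)-F_\sigma(t)\big)^2=\mathcal L(f)-\mathcal L(F_\sigma)=O(\sigma^\nu).$$
Expand $f(x)-F_\sigma(t)$ about $m$. Its coefficients of degree $i\le D$ are $O(\sigma^{\nu/2-i})=o(1)$. Hence $f(x)\to H(\langle w_*,x\rangle)$ locally uniformly, which completes part (b). ∎

## E Proof of the kernel theorem

We use two known properties of $k_L$, from Bietti and Mairal (2019) for $L=2$ and Bietti and Bach (2021) for $L\ge3$.

- It is a nonconstant power series with nonnegative coefficients, convergent on $[-1,1]$.
- On the sphere $\mathbb S^d$, its eigenvalue on harmonics of degree $j$ is $O((1+j)^{-d-1})$, and it has exactly this order for even $j$.

So its Hilbert space on the sphere embeds in the Sobolev space $H^{(d+1)/2}$. It contains the even functions of that space, with equivalent norm. The Hilbert space $\mathcal H$ of $k$ consists of the functions $\|\tilde x\|F(\tilde x/\|\tilde x\|)$ with $F$ in the spherical space, under the quotient norm.

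**The sign of $f^\circ$.** If $\langle m,x\rangle>0$, then $1+\langle m,x\rangle>|1-\langle m,x\rangle|$. The first property gives $k(x,m)>k(x,-m)$. The other cases follow by symmetry. In particular, $Z=k(m,m)-k(m,-m)$ is positive and $f^\circ(\pm m)=\pm1$.

**Flattening is nearly free.** We claim that for each $\epsilon>0$ there is $g\in\mathcal H$ with $\|g-f^\circ\|\le\epsilon$ and $g=\pm1$ on neighborhoods of $\pm m$.

Let $F^\circ$ represent $f^\circ$ on the sphere, and let $e_\pm$ be the points corresponding to $\pm m$. Take smooth cutoffs $\chi_\pm$ that equal one near $e_\pm$ and have disjoint supports in the open upper hemisphere. The function
$$\Psi(\omega)=\sum_\pm\chi_\pm(\omega)\big(\pm\omega_{d+1}-F^\circ(\omega)\big)$$
lies in $H^{(d+1)/2}$ and vanishes at $e_\pm$.

A distribution in $H^{-(d+1)/2}$ supported on $\{e_+,e_-\}$ is a combination of point masses. Indeed, a derivative of a point mass lies in $H^{-\alpha}$ only for $\alpha>d/2+1$. By Hahn–Banach, $\Psi$ is a limit of functions $\Psi'$ that vanish near $e_\pm$. Add to $F^\circ$ the even extension of $(\chi_++\chi_-)(\Psi-\Psi')$. The added term has arbitrarily small norm, and the sum equals $\pm\omega_{d+1}$ near $e_\pm$. Since $\omega_{d+1}$ represents the constant function $1$, the claim follows.

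**The flow.** Let $S$ be the evaluation map from $\mathcal H$ to $L^2$ of the training distribution, so that $\dot f=-S^*(Sf-y)$. Put $\eta=y-Sg$. The function $g$ grows at most linearly. So for some $c>0$ and all small $\sigma$,
$$\mathbb E\|\eta\|^2\le e^{-c/\sigma^2},\qquad\Pr(\eta\ne0)\le ne^{-c/\sigma^2}.$$
With high probability, $\eta=0$ if $n\le t$, and $t\|\eta\|^2=o(1)$ if $t<n$.

By linearity, $f_t=(I-e^{-tS^*S})g+\Delta_t$, where $\Delta_t$ is the flow with target $\eta$. We have
$$\tfrac{d}{dt}\|\Delta_t\|^2=2\langle S\Delta_t,\eta\rangle-2\|S\Delta_t\|^2\le\|\eta\|^2/2 .$$
Therefore $\|f_t\|\le\|f^\circ\|+\epsilon+o(1)$. Also
$$\|y-Sf_t\|=\|e^{-tSS^*}(Sg+\eta)\|\le\|g\|/\sqrt t+\|\eta\|=o(1).$$
Bounded subsets of $\mathcal H$ are equicontinuous. With high probability, a fraction $\frac12-o(1)$ of the sample lies within $o(1)$ of each class mean and carries that label. So $f_t(\pm m)\to\pm1$, and
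$$\langle f_t,f^\circ\rangle=\big(f_t(m)-f_t(-m)\big)/Z\to2/Z=\|f^\circ\|^2 .$$
Hence $\|f_t-f^\circ\|^2\le2\epsilon\|f^\circ\|+\epsilon^2+o(1)$. Since $\epsilon$ is arbitrary, $f_t\to f^\circ$.

**The linear kernel.** By (SG), as in Appendix B, the empirical second-moment matrix of $\tilde x$ has least eigenvalue at least $c\sigma^2$ with high probability. The least-squares solution tends to $(w_*,0)$ by Appendix B. The flow is within $O(e^{-c\sigma^2t})=o(1)$ of that solution. ∎
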